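# Which potential does the symmetric recursive algorithm for mean-payoff games compute?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that comparing two entries of the potential returned by Ohlmann's symmetric recursive algorithm is PSPACE-complete, even for weights in $\{-1,0,1\}$. If the recursion is made to alternate between the two players, the returned potential can be computed in polynomial time.

## 1 Introduction

A mean-payoff game is played by two opponents, Min and Max, who push a token forever through a finite weighted graph and compete over the average weight it collects. Ehrenfeucht and Mycielski [7] showed that positional strategies suffice. Gurvich, Karzanov and Khachiyan [11] showed that the winner can be made locally visible: after reweighting by a suitable potential, both players can stay in their winning regions without seeing an edge of the wrong sign. Such *reducing potentials* are far from unique, and most classical algorithms rely on a canonical one, given by the energy values [3, 4]. The complexity of solving these games was settled in 2026, when a quasipolynomial algorithm [14] was followed by strongly polynomial ones. Comin [5] gives explicit bounds and credits the first such algorithm to OpenAI.

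Ohlmann [13] recently proposed a recursive algorithm which treats the two players alike, and whose output need not be the energy values. He asks how fast it runs. We ask instead which potential it returns. Now that the games themselves are tractable, one might hope to describe this potential directly and compute it without running the recursion.

Our main result is that this is impossible unless P = PSPACE.

- Comparing two entries of the returned potential is PSPACE-complete (Theorem 3). Hardness holds when the weights are in $\{-1,0,1\}$, all simple cycles are loops, and Max wins everywhere.
- Hardness persists under both optimisations of [13], its lazy variant, and the policies it suggests for choosing which player to work for (Theorem 7).
- With the default policy, hardness also holds for the variant which remembers potentials between calls, even when the weights are $\pm1$ and Max wins every play (Theorem 8).
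- For the basic algorithm with a policy that alternates between the players, the output is computable in polynomial time (Theorem 12). The reason is that each call then only needs energy values from its subgames.

The closest earlier work is by Fearnley and Savani [9], who proved that predicting the strategy found by all-switches strategy improvement is PSPACE-complete. It follows similar results for the Lemke–Howson algorithm [10] and the simplex method [1, 6, 8], and we borrow the form of our question from this line of work. The mean-payoff games of [9] come from parity games, have exponentially large weights, and iterate a circuit. Ours have unit weights, and make the recursion tree evaluate a quantified formula.

We recall the algorithm (Section 2), present the reduction (Section 3), prove it correct (Section 4), treat the optimisations and variants (Section 5) and end with a short discussion (Section 6).

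## 2 Preliminaries and background

We follow the terminology of [13]. A game $G$ is a finite directed graph without sinks, with integer weights $w$, in which each vertex belongs to Min or to Max. No cycle has weight zero. We write $n$ for the number of vertices and $W$ for the largest absolute weight, and we identify induced subgames with their vertex sets. The winning regions $G^-$ and $G^+$ contain the vertices of mean-payoff value $<0$ and $>0$.

The zones $N$ and $P$ contain the vertices whose best outgoing edge, for their owner, has weight $<0$ and $>0$ respectively. We write $\sup\Sigma^N(v)$ for the value at $v$ when the payoff is the supremum of the partial sums, including the empty one, up to the first visit to $N$. If the play is never stopped we obtain the energy value $\sup\Sigma(v)$, which is finite exactly on $G^-$. Its dual $\inf\Sigma$ is finite exactly on $G^+$.

We need three kinds of vertex sets.

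- A set is *closed* if no edge leaves it.
- A nonempty set is a *dominion* if, from each of its vertices, Max can win while keeping the play inside it.
- A set $D$ is *safe* if every edge from a Min-vertex of $D$ has weight $\ge0$ and ends in $D$, and every Max-vertex of $D$ has at least one such edge.

A nonempty safe set is a dominion disjoint from $N$. A game is *reduced* if $G^+$ is safe and $G^-$ satisfies the dual condition. This is equivalent to the definition in [13], and it holds whenever $N$ or $P$ is empty. A potential $\phi$ defines the game $G_\phi$ with modified weights $w(vv')+\phi(v')-\phi(v)$, and is *reducing* if $G_\phi$ is reduced.

A call of the algorithm on $G$ returns the winning regions and a reducing potential, as follows.

1. If $G$ is reduced, return the zero potential.
2. Choose a side, $N$ or $P$, according to a *policy*. The default policy takes $N$ when $|N|\le|P|$. We describe side $N$; the other is dual.
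3. Let $F=N$, and let $s=0$ on $F$.
4. (*Closure.*) While some $v\notin F$ has all its successors in $F$, add it to $F$, and let $s(v)$ be the best value of $w(vv')+s(v')$ for its owner.
5. Make an *inner call* on $H=G\setminus F$, obtaining $H^-,H^+$ and $\phi_H$. The *cost* of an edge $vv'$ from $H$ to $F$ is $w(vv')+s(v')-\phi_H(v)$. An *escape* is an edge from a Min-vertex of $H^+$ to $F$.
   - **(a)** If there is an escape, take one of least cost, say $vv'$. Add $v$ to $F$ with $s(v)=w(vv')+s(v')$, and go to step 4.
   - **(b)** If $H^+\neq\varnothing$ and there is no escape, start from $A=H^+$ and $\phi_A=\phi_H|_{H^+}$, and extend them for as long as possible. A Min-vertex joins $A$ when all its successors are in $A$, and receives the least value of $w(vv')+\phi_A(v')$. A Max-vertex joins when it has a successor in $A$, and receives $w(vv')+\phi_A(v')$ for some such successor $v'$. Then make a *tail call* on $G'=G\setminus A$, obtaining $\phi'$. Return $\phi'$ on $G'$ and $\phi_A+\delta$ on $A$, where
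   $$\delta=-\min_{v\in G',\,v'\in A}w(vv')-\min\phi_A+\max\phi'.$$
   - **(c)** If $H^+=\varnothing\neq H$, proceed as in (a) with an edge of greatest cost from a Max-vertex of $H$ to $F$.
   - **(d)** If $H=\varnothing$, return $s$ plus the output of a tail call on $G_s$.

We have made three details of the pseudocode explicit: $s$ is added in 5d, each vertex joins $A$ only once, and $\delta=0$ if no edge goes from $G'$ to $A$. For upper bounds, the remaining choices are resolved by a fixed order on the vertices. Our hardness results hold however they are resolved.

We use the following facts from [13]. The algorithm terminates and is correct under every policy. The map $s$ agrees with $\sup\Sigma^N$ on $F$. In step 5d, both zones $N$ and $P$ of $G_s$ are contained in the zone $N$ of $G$.

We say that a vertex is *removed* when it is put in $F$. The *nested calls* are the initial call and those reached from it through inner calls only.

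**Lemma 1.** *Consider a call which passes step 1 and takes side $N$.*

*(a) A dominion $D$ disjoint from $N$ is contained in $H^+$ for every inner game $H$. If there is such a dominion, the call never reaches 5c and ends in 5b.*

*(b) If the calls reached from this one through inner calls never take side $P$, the output is constant on every safe set.*

*Proof.* While $D\subseteq H$, we have $D\subseteq H^+$, every vertex of $D$ has a successor in $H$, and no Min-vertex of $D$ has an edge to $F$. So no vertex of $D$ can be the first to be removed, which gives (a). A nonempty safe set is therefore safe in the last inner game. On this set, 5b returns the last inner output plus a constant, and (b) follows by induction. ∎

## 3 Presentation of the reduction

### Informal overview of the reduction

The potential returned by an inner call decides which vertex is removed next, and hence which subgame the following inner call receives. We use this to pass information through the recursion.

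First, a *skeleton* makes the nested calls enumerate sets of indices. The call for a set $X$ makes an inner call for $X\cup\{j\}$, for each $j>\max X$. We think of $X$ as a position in a finite game. Its call must report whether this position is lost for the player to move.

Second, the caller has to store the reports. The report for $X\cup\{j\}$ is the sign of $\phi_H(r_j)-\phi_H(a_j)$, for two Min-vertices $r_j,a_j$ which both have an escape. The one with higher potential is removed first. If this is $a_j$, then $r_j$ falls into $H^-$ and is never removed. So the last inner game contains $r_j$ exactly when $X\cup\{j\}$ is not lost.

Third, the last inner call has to read the stored bits. It does so by a race. A Max-vertex $g_j$ has two routes to a positive loop, of weights $-1$ and $+1$, and takes its potential from the route which survives deeper into the recursion. The presence of $r_j$ delays the removal of the second route. A Min-vertex then takes the minimum over all moves, which gives the report for $X$.

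### Formal presentation of the reduction

A *scheme* is a directed graph on nodes $0,\dots,k$ whose arcs $i\to j$ satisfy $i<j$. A node without outgoing arcs is a *leaf*. Node $0$ is not a leaf, and each leaf $j$ has a *witness* $\lambda(j)<j$.

A *position* is any set $X$ of nodes containing $0$. Let $i=\max X$. If $i$ is a leaf, then $X$ is *lost* when $\lambda(i)\in X$. Otherwise $X$ is lost when there is no arc $i\to j$ such that $X\cup\{j\}$ is lost. We put $\varepsilon_X=1$ if $X$ is lost and $\varepsilon_X=-1$ if not.

**Lemma 2.** *Deciding whether $\{0\}$ is lost in a given scheme is PSPACE-hard.*

*Proof.* This is the usual formula game. Deciding the truth of $\exists x_1\forall x_2\cdots\exists x_m\,\psi$, with $m$ odd and $\psi$ in conjunctive normal form, is PSPACE-hard [15]. After node $0$, create a layer $\{x_l,\neg x_l\}$ for each $l$, and then a layer of clauses. Put all arcs between consecutive layers. Finally create one leaf for each literal, whose witness is the node of that literal, and give each clause arcs to the leaves of its literals.

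Along a path from $0$, the players choose an assignment, the second player picks a clause, and the first picks one of its literals. The resulting position is lost, for the second player, exactly when this literal is true. So $\{0\}$ is lost exactly when the formula is false. ∎

Given a scheme, let $\Gamma$ be the game with the following vertices of *index* $j$, for $0\le j\le k$. We omit $p_0,q_0,h_0,e_0,g_0$ and the edges towards them.

| Vertex | Owner | Successors (weights) |
|---|---|---|
| $p_j$ | Min | $p_j\ (1)$, $t_{j-1}\ (1)$ |
| $a_j$ | Min | $a_j\ (1)$, $p_j\ (1)$ |
| $t_j$ | Max | $p_j\ (1)$, $a_j\ (-1)$ |
| $y_j$ | Max | $a_j\ (1)$, $y_j\ (-1)$ |
| $z_j$ | Max | $y_j\ (1)$, $z_j\ (-1)$, and $a_{\lambda(j)}\ (1)$ if $j$ is a leaf |
| $r_j$, $j$ a leaf | Min | $z_j\ (1)$, $a_j\ (1)$ |
| $r_j$, otherwise | Min | $z_j\ (1)$, $p_j\ (1)$, and $g_l\ (0)$ for each arc $j\to l$ |
| $q_j$ | Max | $r_j\ (1)$, $a_0\ (-1)$ |
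| $h_j$ | Max | $q_j\ (1)$ |
| $e_j$ | Max | $y_j\ (1)$, $a_0\ (-1)$ |
| $g_j$ | Max | $h_j\ (1)$, $e_j\ (0)$ |

The vertices $p_j,a_j,t_j$ form the skeleton. It is closed and all its cycles are positive, so Max wins from its vertices in every subgame. All simple cycles of $\Gamma$ are loops, and Max wins everywhere by avoiding the negative ones.

We run the algorithm on $\Gamma$ together with $|\Gamma|$ isolated vertices, each with a loop of weight $1$. These vertices and $a_0$ form a safe set. By Lemma 1a and induction on the depth, every nested call contains them, and hence has $|N|\le|P|$. So every nested call either stops at step 1, or takes side $N$ and ends in 5b. Its game is an induced subgame of the input, with the original weights.

**Theorem 3.** *Given a game and two vertices $u,v$, deciding whether the returned potential satisfies $\phi(u)>\phi(v)$ is PSPACE-complete. Hardness holds for games with weights in $\{-1,0,1\}$, whose simple cycles are loops, and which Max wins from every vertex.*

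Indeed, Lemma 5 below gives $\phi(r_0)-\phi(a_0)=\varepsilon_{\{0\}}$, and Lemma 6 gives membership in PSPACE.

The same holds for the strategy which follows the best modified weights. To see this, add a Max-vertex with edges of weight $0$ to $r_0$ and $a_0$. It is never in $N$, and Lemma 5 still applies. Its best edge in $G_\phi$ goes to $r_0$ exactly when $\{0\}$ is lost.

## 4 Proofs for the main lemmas

Let $X$ be a position such that $i=\max X$ is not a leaf. Let $D_X$ consist of the $a_l$ with $l\in X$, the vertices $t_i,y_i,z_i,r_i$, and all vertices of index $>i$. Thus $D_{\{0\}}=\Gamma$.

Call an index $j>i$ a *survivor* if $X\cup\{j\}$ is not lost. Let $R_X$ be obtained from $D_X$ by deleting $t_i$, the skeleton vertices of index $>i$, and the $r_j$ for which $j>i$ is not a survivor.

We will follow the algorithm on closed sets only. The zone, winner and escapes of a vertex in a closed set depend only on which vertices of that set remain. So removals elsewhere, which may be interleaved with those we describe, have no effect on the argument. We also use two features of step 5b: it is only reached when no escape remains, and it preserves differences of potential within the last $H^+$.

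The first lemma shows that the stored bits are read correctly.

**Lemma 4.** *If $R_X$ is a closed subset of the game of a nested call, then the output satisfies $\phi(r_i)-\phi(a_i)=\varepsilon_X$.*

*Proof.* Let $G^0$ be this game, let $G^{d+1}$ be the last inner game of the call on $G^d$, and let $\phi^d$ be the output on $G^d$. The set $\{a_l:l\in X\}\cup\{y_i,z_i\}$ is safe. By Lemma 1 it lies in all these games, and we may shift each $\phi^d$ so that it vanishes there. Below we only list vertices of $R_X$, and $j$ ranges over indices $>i$.

In $G^0$, the vertices of $N$ are the $y_j$, and the $q_j$ of non-survivors. The game is not reduced: Max wins from $e_k$, but its only edge of weight $\ge0$ leads to $y_k$, where he loses. Closure removes the $h_j$ of non-survivors. No Min-vertex has an edge to any of these vertices, and nothing else is removed.

In $G^1$, the vertices of $N$ are the $e_j$, and the $z_j$ which have no edge to a witness. The latter include the $z_j$ of all survivors. The game is not reduced, since Max wins from $e_k\in N$. Closure removes the $g_j$ of non-survivors, whereas the vertices $q_j,h_j,g_j$ of survivors stay and are won by Max. Each surviving $r_j$ has an edge to $z_j\in F$, and its successors outside $F$ are won by Max. It is therefore removed, by closure or through an escape. Likewise, $r_i$ is removed exactly when some arc leads from $i$ to a non-survivor.

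In $G^2$, each survivor $j$ gives a path
$$g_j\xrightarrow{1}h_j\xrightarrow{1}q_j\xrightarrow{-1}a_0,$$
whose first three vertices have no other outgoing edge. If there is a survivor, then $q_j\in N$ is won by Max, so the game is not reduced. These three vertices are then removed, and so is $r_i$ if it is present. Step 5b gives $\phi^2(g_j)=1$. Since Max wins from $g_j$ in $G^2$, we also have $\phi^1(g_j)=1$.

Suppose that $X$ is lost, so that all arcs from $i$ lead to survivors. Then $r_i\in G^2$, and step 5b gives $\phi^2(r_i)=1$. Max wins from $r_i$ in $G^2$ and in $G^1$, so $\phi^0(r_i)=1$.

Suppose now that some arc $i\to j$ leads to a non-survivor. In $G^1$, the only path from such a $g_j$ starts with $g_j\xrightarrow{0}e_j\xrightarrow{-1}a_0$. Step 5b gives $\phi^1(g_j)=-1$, and then $\phi^1(r_i)=-1$, since every other edge from $r_i$ contributes $\pm1$ to the minimum. Max wins from $r_i$ in $G^1$, so $\phi^0(r_i)=-1$. ∎

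The next lemma shows that the main loop stores the right bits.

**Lemma 5.** *If $D_X$ is a closed subset of the game of a nested call, then the output satisfies $\phi(r_i)-\phi(a_i)=\varepsilon_X$.*

*Proof.* We argue by downward induction on $i$. The only vertex of $D_X$ in $N$ is $t_i$. Max wins from it, so the game is not reduced.

The $a_l$ with $l\in X$, the vertices $y_i,z_i,r_i$, and all $q_j,h_j,e_j,g_j$ with $j>i$ form a dominion disjoint from $N$. So they always lie in $H^+$. The other $y_j$ and $z_j$ are not removed either, since they are Max-vertices with a loop.

For $j>i$, the vertices $p_j$ and $a_j$ have loops, so they can only be removed through their escapes, to $t_{j-1}$ and $p_j$ respectively. Closure removes $t_j$ immediately after $a_j$. All these vertices are won by Max while they are present, so they are all removed, in the order
$$p_{i+1},a_{i+1},t_{i+1},\ p_{i+2},a_{i+2},t_{i+2},\ \dots,\ p_k,a_k,t_k.$$

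It remains to follow $r_j$ for $j>i$. Its edge to $z_j$ prevents closure, and its other successors in $H$ are won by Max. Hence, while present, $r_j$ lies in $H^+$ exactly when $z_j$ does. This means that $a_j\in H$, or that $j$ is a leaf and $a_{\lambda(j)}\in H$.

If $j$ is a leaf, then $r_j$ has no edge to $F$ until $a_j$ is removed. From then on, $a_{\lambda(j)}\in H$ exactly when $\lambda(j)\in X$. So $r_j$ is removed exactly when $X\cup\{j\}$ is lost.

If $j$ is not a leaf, consider the first step which removes one of $a_j$ and $r_j$. At this point $p_j\in F$, no vertex of index $>j$ has been removed, and the remaining $a_l$ of $D_X$ with $l<j$ are those with $l\in X$. Thus $D_{X\cup\{j\}}$ is a closed subset of $H$, and by induction
$$\phi_H(r_j)-\phi_H(a_j)=\varepsilon_{X\cup\{j\}}.$$
Both vertices have a single escape, of weight $1$ and towards $p_j$. So the one with higher potential is removed. If $X\cup\{j\}$ is lost, this is $r_j$. Otherwise it is $a_j$, after which $r_j$ stays in $H^-$ and is never removed.

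Therefore $R_X$ is a closed subset of the last inner game. Since $r_i,a_i\in H^+$, Lemma 4 concludes the proof. ∎

Our last lemma gives the upper bound in Theorem 3.

**Lemma 6.** *Under any policy, the recursion has depth at most $(n+1)^2$ and all numbers have polynomially many bits.*

*Proof.* Each recursive call has fewer vertices, or comes from step 5d and has the same vertices and a smaller $|N|+|P|$. This bounds the depth. Step 5d multiplies the largest absolute weight by at most $n$, so all weights are bounded by $W^*=n^{(n+1)^2}W$, and $|s|\le nW^*$. If the recursive calls made by a call return entries bounded by $c$, then its own entries are bounded by $3c+(2n+1)W^*$. The claim follows from the bound on the depth. ∎

## 5 Optimisations and variants

We now turn to the modifications proposed in [13]. By *prediction* we mean the problem of Theorem 3. Let $S_N$ be the set from which Min can force the play into $N$ along edges of weight $\le0$, and let $S_P$ be its dual.

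**Theorem 7.** *Prediction remains PSPACE-hard, on the same class of games, under any combination of the two optimisations and the lazy variant. The policy may be the default one, or take side $N$ always, or when $|N|\ge|P|$, or when $|S_N|\ge|S_P|$.*

The proof occupies the next three subsections. As before, all we use about tail calls is that they return correct answers.

### 5.1 Optimisation: a larger initial set

The first optimisation starts from $F=S_N$. This set meets no dominion disjoint from $N$, so Lemma 1 still holds. Each vertex of $S_N\setminus N$ has a path to $N$ inside $S_N$ along edges of weight $0$. If it belongs to Max, it has no edge of weight $>0$.

The only edges of weight $0$ in $\Gamma$ have the form $r_l\to g_j$ or $g_j\to e_j$. So the only affected part of Section 4 is the call on $G^1$ in Lemma 4. There $S_N$ also contains the $g_j$ of non-survivors and their predecessors, which were all removed anyway.

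### 5.2 Optimisation: removing several vertices at once

In step 5a, call an edge from $H^+$ to $F$ *good* if its cost is at most the least cost of an escape. The second optimisation removes the whole set $S\subseteq H^+$ from which Min can force a good edge, using only edges of modified weight $\le0$ inside $H^+$ beforehand.

Min can force the play from $S$ into $F$, so Lemma 1 still holds. Each Min-vertex of $S$ has an edge which is good, or stays in $S$ with modified weight $\le0$. At a Max-vertex of $S$, all edges are of this kind. Moreover, $H^+$ is safe for the modified weights and there is no zero cycle. Hence every vertex of $S$ has a path inside $S$, along edges of modified weight $0$, to a Min-vertex with a cheapest escape.

We check that, in the closed sets of Section 4, such a path is always empty. It would have to enter one of the following vertices.

- *A vertex $r_j$.* Its only possible predecessor $q_j$ has an edge to $a_0\notin S\cup F$, so $q_j\notin S$.
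- *A vertex $p_j$.* When it has an escape, the vertices of index $\ge j$ form a safe set in $H$. By Lemma 1b, the edges entering $p_j$ have modified weight $1$.
- *A vertex $a_j$.* Its predecessors other than $t_j$ form, together with $z_j$, a safe set containing $a_j$. So their edges to $a_j$ have modified weight $1$. Since $\phi_H$ is reducing, $\phi_H(t_j)\le\phi_H(a_j)-1$. The edge $t_jp_j$ thus costs more than the escape $a_jp_j$, and $t_j\notin S$.

So within these closed sets, $S$ only contains vertices with a cheapest escape of their own. The proofs of Section 4 apply unchanged.

### 5.3 Variant: laziness and other policies

The lazy variant can interrupt the loop only when a newly removed vertex has a predecessor in $N$. In our nested calls, every edge from $N$ is a loop, or ends in some $a_j$ whose only remaining edge is its loop. Such an $a_j$ is never removed, so no nested call is interrupted.

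Always taking side $N$ needs no change. For the last two policies of Theorem 7, let $L=|\Gamma|$ and replace the isolated vertices by Max-vertices $u_{d,b}$, for $0\le d\le L$ and $1\le b\le L$. Each has an edge of weight $-1$ to $a_0$ and, if $d\ge1$, an edge of weight $0$ to $u_{d-1,1}$.

By induction, a nested call at depth $d\le L$ contains exactly the layers $\ge d$ of these vertices. Layer $d$ lies in $N$, and no layer meets $S_P$. Hence
$$|S_N|\ge|N|\ge L\ge|S_P|\ge|P|,$$
and side $N$ is taken. At each depth, either a vertex of $\Gamma$ lies in $N$ and is removed, or what remains of $\Gamma$ is safe and is passed on intact. So at depth $L+1$ we have $N=\varnothing$, and the call stops. This proves Theorem 7. ∎

### 5.4 Variant: remembering the potentials

In this variant, each inner call after the first is made on $H$ reweighted by the previous $\phi_H$ of the same loop. The new $\phi_H$ is the previous one plus the output. The races of Lemma 4 would now be run too early, so we need another construction.

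**Theorem 8.** *Suppose that potentials are remembered, and that the policy is the default one or always takes side $N$. Then prediction is PSPACE-hard, even for games with weights $\pm1$ whose simple cycles are all positive loops. This holds with or without the two optimisations and the lazy variant.*

Take the scheme of Lemma 2, and let $\bar\lambda(j)$ be the node of the literal opposite to $\lambda(j)$. In this subsection, a position whose maximum is a leaf $j$ is lost when it does *not* contain $\bar\lambda(j)$. This changes nothing for paths from $0$, and hence nothing for $\{0\}$.

Take a skeleton with indices $0,\dots,k+1$. Add the vertices below, for all nodes $i$ and arcs $i\to j$; some names are reused. Unmarked edges have weight $1$.

| Vertex | Owner | Successors |
|---|---|---|
| $f_i$ | Max | all $a_l$ with $l>i$ |
| $g_{ij}$ | Max | $q_j$, all $a_l$ with $l>i$ and $l\ne j$, and $a_{\bar\lambda(j)}$ if $j$ is a leaf |
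| $r_i$ | Min | $r_i$, $f_i$, and $g_{ij}$ for each arc $i\to j$ |
| $q_i$ | Max | $r_i$, $a_i\ (-1)$ |
| $o$ | Max | $q_0$, all $a_l$ with $l>0$, $a_0\ (-1)$ |

All simple cycles are positive loops, so $H^+=H$ throughout.

Call the vertices $t_j$, $q_i$ and $o$ *fuses*. Each has exactly one negative edge. The idea is that a fuse can enter $N$ only once while its potential is remembered, and that the time at which $q_i$ does so encodes the report.

For a set $C$ of fuses, which we call *spent*, let $(U,C)$ be the subgame on $U$ reweighted by $-\mathbf 1_C$. Its zone $N$ consists of the unspent fuses which have only their negative edge left. A call on $(U,C)$ *returns* $C'$ if its output is $\mathbf 1_C-\mathbf 1_{C'}$ up to a constant. The next inner call of the same loop then starts with the remaining fuses of $C'$ spent. If $N=\varnothing$, the call returns $C$.

Every call on a game $(U,C)$ below has $|N|\le1$ and $a_0\in P$, so side $P$ is never taken.

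**Lemma 9.** *Suppose that $(U,C)$ contains $a_0$, that $N=\{v\}$, and that the successor of $v$ has only its loop left. Suppose that the last inner call, on a set $I$, returns $C_I\supseteq C\cap I$. Then the call on $(U,C)$ returns $C\cup C_I\cup\{v\}$.*

*Proof.* The call ends in 5b with $H^+=I$, and $v$ joins $A$. No Min-vertex joins $A$, since they all have loops. The Max-vertices of $F\setminus\{v\}$ have all their successors in $F$, and do not include $o$. So the only other vertices to join $A$ are, when $v=q_j$, the $g_{ij}\in F$. They join through the path $g_{ij}\xrightarrow{1}q_j\xrightarrow{-1}a_j$. Shifting so that $\phi_A(a_0)=0$, we find that $\phi_A$ is $-1$ on $(C_I\setminus C)\cup\{v\}$ and $0$ elsewhere.

If $G'$ is empty we are done. Otherwise, its Max-vertices keep all their edges and its Min-vertices have no negative edge, so $G'$ is reduced and $\phi'=0$. The first vertex of $G'$ to have been removed has an edge to $A$.

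Every edge from $G'$ to $A$ starts at a Min-vertex. It therefore has weight $1$ in $(U,C)$, unless it is $p_{j+1}t_j$ with $t_j\in C$. But in that case $t_j\in I$, and $p_{j+1}$ could not have been removed. Hence $\delta=-1+1+0=0$. ∎

Let $X\subseteq\{0,\dots,k+1\}$ contain $0$, and let $i=\max X$. Let $U_X$ be the whole game without the $p_l$ for $l\le i$, the $t_l$ for $l<i$, and the $a_l$ for $l<i$ with $l\notin X$. If $i>0$, let $i'$ be the second largest element of $X$. For $i\le k$, put
$$T_X=\begin{cases}\{q_{i'}\}&\text{if $X$ is lost, $i>0$ and $i'\to i$ is an arc},\\ \{o\}&\text{if $X$ is lost and $i=0$},\\ \varnothing&\text{otherwise.}\end{cases}$$

**Lemma 10.** *Suppose that $C$ contains no $t_j$ or $q_j$ with $j\ge i$. The call on $(U_X,C)$ returns $C\cup\{t_i\}$ if $i=k+1$, and $C\cup\{t_i,q_i\}\cup T_X$ otherwise.*

*Proof.* We have $N=\{t_i\}$. If $i=k+1$, nothing else is removed, the inner game has $N=\varnothing$, and Lemma 9 applies. We continue by downward induction.

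*Before $a_{k+1}$ is removed.* Every $f_l$ and $g_{lj}$, and also $o$, has an edge to $a_{k+1}$. So only skeleton vertices are removed, in the same order as in Lemma 5. The inner games alternate between games with $N=\varnothing$ and the games on $U_{X\cup\{j\}}$, for $j=i+1,\dots,k+1$.

By induction, the call for $j$ can only spend $t_j$, $q_j$ and $q_i$, so the hypothesis of the lemma holds for the next one. Moreover, $q_i$ is spent in this phase exactly when $X\cup\{j\}$ is lost for some arc $i\to j$.

*After $a_{k+1}$ is removed.* The remaining skeleton vertices are the $a_l$ with $l\in X$, which have only their loops. Together with $o$, $q_i$ and all $f_l,g_{lj},r_l,q_l$ with $l<i$, they form a dominion disjoint from $N$, and are never removed.

For $j\ge i$, closure removes $f_j$, so $r_j$ is eventually removed. For $j>i$, closure removes $q_j$ immediately after $r_j$. So the only fuse which can lie in $N$ in a further inner game is $q_i$.

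If $q_i$ is already spent, then $X$ is not lost and Lemma 9 concludes. Otherwise, the inner call following the removal of $r_i$ has $N=\{q_i\}$. We show that it spends exactly $\{q_i\}\cup T_X$, apart from fuses already spent. Later inner games then have $N=\varnothing$, and Lemma 9 concludes again.

*The call with $N=\{q_i\}$.* If $i=0$, then $X$ is lost, and only $q_0$ is removed. This leaves $o$ with only its negative edge.

If $i>0$, closure removes $g_{li}$ exactly when none of its successors in the skeleton is present. This means that $l\ge i'$, and that $\bar\lambda(i)\notin X$ if $i$ is a leaf. Since $q_i$ was not spent earlier, this is equivalent to $l\ge i'$ and $X$ being lost. For these $l$, the vertex $r_l$ is removed, and $q_l$ follows by closure if $l>i'$. Nothing else is removed, since every predecessor of a $q_l$ with $l<i$ has an edge to $a_i$.

In both cases, the only fuse which can lie in $N$ in an inner game of this call is the element of $T_X$, and it does so unless it is already spent. The resulting innermost call removes this fuse alone, and its inner game has $N=\varnothing$. Two applications of Lemma 9 give the claim. ∎

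*Proof of Theorem 8.* By Lemma 10 for $X=\{0\}$ and $C=\varnothing$, we have $\phi(a_0)>\phi(o)$ exactly when $\{0\}$ is lost.

The lazy variant never interrupts a call, since the successor of a vertex of $N$ is never removed. Edges entering an unspent fuse have weight $\ge1$, so $S_N=N$.

For the second optimisation, the only edges of modified weight $0$ which enter a Min-vertex are the negative edges of spent fuses. They enter some $a_j$, and $a_0$ never has an escape. When $a_j$ has one, $q_j$ still has a positive edge to $r_j\in H$, so $q_j\notin S$. Also $t_j\notin S$, as in Section 5.2. So $S$ only contains vertices with an escape of their own, and the proof of Lemma 10 applies unchanged. ∎

### 5.5 Variant: alternating between the players

We return to the basic algorithm, and consider one more policy. In the *alternating policy*, the initial call takes side $N$, a tail call takes the side of its caller, and an inner call takes the opposite side.

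The next lemma shows that half of the output is then canonical. Its main step is the additivity of energy values under potential reductions, which underlies the framework of [4].

**Lemma 11.** *If a call on $G$ and its iterated tail calls never take side $P$, then its output agrees with $\sup\Sigma$ on $G^-$. Dually, if they never take side $N$, it agrees with $\inf\Sigma$ on $G^+$.*

*Proof.* We argue by induction along the tail calls. In a reduced game, $\sup\Sigma=0$ on $G^-$. In step 5b, we have $A\subseteq G^+$, and Max has no edge from $G'$ to $A$. So the energy values of $G$ and $G'$ agree on $G'$, where the output is $\phi'$.

For step 5d, recall from [3] that $\sup\Sigma$ is the least map $\psi$ with values in $[0,\infty]$ such that each $\psi(v)$ is at least the best value of $w(vv')+\psi(v')$ for the owner of $v$. Subtracting $s$ maps the solutions $\psi\ge s$ for $G$ bijectively onto the solutions for $G_s$. Since $0\le s=\sup\Sigma^N\le\sup\Sigma$, the energy values of $G$ are those of $G_s$ plus $s$. ∎

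**Theorem 12.** *For the basic algorithm with the alternating policy, the output can be computed in polynomial time from $O(n^3)$ computations of energy values. It is therefore computable in polynomial time.*

*Proof.* We simulate the initial call and its tail calls without running any inner call. At step 5 we compute $\inf\Sigma$ in $H$. This gives $H^+$ and, by Lemma 11, the restriction of $\phi_H$ to $H^+$. Steps 5a and 5b need nothing more.

If $H^+=\varnothing$, the call cannot reach 5b later. Indeed, the set $H^+$ at that later step would be a dominion disjoint from $N$, contradicting Lemma 1a. So we jump to 5d with $s=\sup\Sigma^N$. These are the energy values of the game in which each vertex of $N$ has its outgoing edges replaced by a loop of weight $-1$.

By Lemma 6, we simulate $O(n^2)$ calls, on numbers of polynomial length. Each needs $O(n)$ computations of energy values.

Finally, energy values reduce to mean-payoff values by a standard binary search (see [2]). The energy value of $v$ is at most $c\ge0$ exactly when its mean-payoff value is $\le0$ once Max is allowed to return to $v$, at any time, with weight $-c$. Mean-payoff values are computable in polynomial time by [5, Theorem 1]. ∎

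## 6 Discussion

Ohlmann compares his algorithm with Zielonka's algorithm for parity games [16]. Our results show one sense in which the two differ. In Zielonka's algorithm, the next subgame depends only on the winning regions of earlier ones. With a solver for parity games, one can therefore find the move it returns at a vertex by descending a single branch of the recursion. In Ohlmann's algorithm, the next subgame depends on the certificate that was returned, and this is enough to evaluate quantified formulas. The alternating policy removes the difficulty by making the relevant part of that certificate equal to energy values. Theorem 12 concerns only the output, and gives no bound on the running time of that version.

The reduction is also economical. Its number of vertices is linear in the number of variables and clauses. So under the exponential time hypothesis [12], no implementation can reproduce the output of the default algorithm in time $2^{o(n)}$, even for unit weights.

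We leave three questions open. When potentials are remembered, we have proved hardness but not membership in PSPACE, since the size bound of Lemma 6 does not carry over. We have not combined that variant with the last two policies of Theorem 7. Finally, we do not know the complexity of prediction on the games obtained from parity games by the standard translation.
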